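# Subquadratic convergence of the Lagrange-Newton method when the active constraints are dependent at a single instant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange-Newton method (LNM) is studied for optimal control problems in which linear independence of the active constraints fails at one instant. The multipliers remain unique, and strict complementarity, controllability and coercivity hold. For an open class of smooth scalar problems with one everywhere active control-state constraint, the exact order of convergence is found on an open set of smooth starting points accumulating at the solution. Convex problems with quadratic data realize every order between 1 and 2, except for one sequence of values. With a regular control-state constraint and a regular first order state constraint, the order can be smaller than the value 5/3 known under their joint independence.

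**Keywords**

Lagrange-Newton method, sequential quadratic programming, optimal control, control-state and pure state constraints, phase point, order of convergence.

## 1 INTRODUCTION

For problems with control-state and first order pure state constraints, Malanowski (1996, Theorem 33), extending Alt, Malanowski (1995), obtained the following estimates for the Lagrange-Newton method (LNM):

$$\|w_{k+1}-\tilde w\|_{\hat X}\le c\|w_k-\tilde w\|_{\hat X}^{5/3},\qquad \|w_{k+1}-\tilde w\|_{X}\le c\|w_k-\tilde w\|_{X}^{4/3}.\tag{1}$$

Here $w$ collects the state, the control and the multipliers, and the norms of $\hat X$ and $X$ are of $L^2$ and $L^\infty$ type. The starting points are uniformly Lipschitz and close to the Kuhn-Tucker point $\tilde w$. The assumptions are continuity of the optimal control (II.1), smoothness of the data (II.2), controllability (II.4), the Legendre condition (II.5), coercivity (II.6), and

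**(II.3)** The gradients with respect to the control of the active control-state constraints, and of the time derivatives of the active state constraints, are uniformly linearly independent.

It is natural to ask whether (II.3) can be relaxed. In finite dimensions linear independence is not needed: uniqueness of the multiplier and the second order sufficient condition give quadratic convergence (Bonnans (1994)). The quadratic convergence theorems of Malanowski (2004) and Casas, Mateos (2025) concern regular mixed constraints and box constraints, respectively.

Points at which the control gradient of an active constraint vanishes are called **phase points**. They have been studied in connection with necessary conditions (Dmitruk, Osmolovskii (2022), Becerril, Cortez (2026)). For constraints affine in the control they are a known numerical difficulty in robotics (Pham (2014)). We know of no earlier determination of the order of (LNM) at such a point.

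In the present paper it is shown that (1) cannot be extended even to problems in which (II.3) fails at a single instant. A sequence is said to have **exact order** $\rho$ if, in both norms, for some $c_1,c_2>0$ and all large $k$,

$$\exp(-c_1\rho^k)\le\|w_k-\tilde w\|\le\exp(-c_2\rho^k).\tag{2}$$

This excludes any estimate of type (1) with an exponent greater than $\rho$.

We consider scalar problems with an everywhere active constraint, nonlinear in the control, and one phase point. There the optimal control has a singularity of type $|t|^s$, where $s=N+\alpha$, $N\ge1$ is an integer and $0<\alpha<1$. On an open set of smooth starting points accumulating at the solution, the exact order is the root $\rho=\rho(s)\in(1,2)$ of

$$\rho^{-1}+\dots+\rho^{-N}+\alpha\rho^{-N-1}=1.\tag{3}$$

Informally, each iterate reproduces the singularity at a slightly wrong time, and this error passes down to the control by one derivative per step. The phenomenon persists under small smooth perturbations of the cost, the constraint and the boundary values.

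Section 2 treats the primal iterates and Section 3 the multipliers. Section 4 contains convex examples, including one with a pure state constraint. Nothing is claimed about all starting points of a neighborhood, or about the sharpness of (1) when (II.3) holds.

## 2 NEWTON'S METHOD FOR A SINGULAR BOUNDARY VALUE PROBLEM

Let $I=[T_-,T_+]$ with $T_-<0<T_+$. We write $D=d/dt$, $\|y\|_n=\max_{j\le n}\sup_I|D^jy|$ and $\|y\|=\|y\|_0$. Smooth means $C^\infty$. Differential equations for piecewise differentiable functions are understood outside a finite set. We fix a smooth function $\chi$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$.

Consider the problem

$$\theta(t,x,\dot x)=0,\qquad x(T_\pm)=\xi_\pm ,\tag{4}$$

for scalar $x$. With a function $x$ we associate

$$u=\dot x,\qquad z=(x,u),\qquad a=\theta_u(t,z),\qquad b=-\theta_x(t,z).$$

Assume:

**(A.1)** The function $\theta$ is smooth, and (4) has a solution $\tilde x\in C^2(I)$.

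**(A.2)** The function $\tilde a$ vanishes only at $t=0$. Moreover $D\tilde a(0)=1$, $\gamma:=\theta_{uu}(0,\tilde z(0))\neq0$, and $s:=\tilde b(0)-1=N+\alpha$ with an integer $N\ge1$ and $0<\alpha<1$.

**(A.3)** $\tilde x\in C^{N+1}(I)$, and $|t|^{1-\alpha}D^{N+2}\tilde x(t)$ has finite nonzero limits as $t\to0\pm$.

By the implicit function theorem, $\tilde x$ is smooth for $t\ne0$. Newton's method for (4), the quasilinearization of Bellman, Kalaba (1965), maps $x$ to the solution $x^+$ of

$$\theta(t,z)+\theta_z(t,z)(z^+-z)=0,\qquad x^+(T_\pm)=\xi_\pm .\tag{5}$$

We will need an estimate for linear equations with a singular point. Put $[\zeta]_r=\|\zeta\|+r\sup_{|t|<r}|\dot\zeta|$.

**LEMMA 2.1** *Let $\tilde c\in C(I)$ and $\tilde c(0)\ne0$. There exist $\eta,C>0$ such that the following holds for $a\in C^1(I)$, $c\in C(I)$ with $\|a-\tilde a\|_1+\|c-\tilde c\|\le\eta$. The function $a$ has a single zero $\tau$, and $|t-\tau|/C\le|a(t)|\le C|t-\tau|$. Put $L\phi=a\dot\phi+c\phi$.*

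*(i) Let $g$ be continuous near $\tau$. If $\tilde c(0)<0$, every solution of $L\phi=g$ in a punctured neighborhood of $\tau$ extends continuously to $\tau$. If $\tilde c(0)>0$, exactly one solution is bounded near $\tau$. It is continuous, and it is $C^1$ near $\tau$ if $g$ is $C^1$ and $a,c$ are smooth there.*

*(ii) Let $\phi,\zeta\in C(I)$ be $C^1$ outside a finite set, let $m\in C^1(I)$, and suppose that*

$$L\phi=g+m\dot\zeta,\qquad |g(t)|\le G_0+G_1|t|^{\alpha-1}.$$

*If $0<4|\tau|\le r\le\eta$, then*

$$\|\phi\|\le C\Big(\phi_\partial+G_0+G_1|\tau|^{\alpha-1}+\big(\|m\|/r+\|\dot m\|\big)[\zeta]_r\Big).\tag{6}$$

*Here $\phi_\partial=|\phi(T_-)|+|\phi(T_+)|$ if $\tilde c(0)<0$, and $\phi_\partial=0$ otherwise. If $m=0$, no $r$ is needed. If also $G_1=0$, then $\tau=0$ is allowed.*

*Proof.* Fix a small $t_1>0$, and then $\eta$, so that $\dot a\ge\frac12$ and $c/\tilde c(0)\ge\frac12$ on $J=[-t_1,t_1]$, and $|a|$ is bounded away from zero for $|t|\ge t_1/2$. This gives the assertions on $a$. Outside $J$ the equation is regular and Gronwall's inequality applies. By symmetry it suffices to consider $\tau<t\le t_1$.

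Put $E(t)=\exp\int_{t_1}^tc/a$. As $t\to\tau$, $E$ tends to $\infty$ if $c<0$ and to $0$ if $c>0$. Let $t_*=t_1$ in the first case and $t_*=\tau$ in the second. The solutions of $L\phi=g$ in the first case, and the only bounded one in the second, are

$$\phi(t)=\frac1{E(t)}\Big(E(t_*)\phi(t_*)+\int_{t_*}^t\frac gc\,dE\Big).\tag{7}$$

Since $E$ increases on the way from $t_*$ to $t$, this is an average of $\phi(t_*)$ and of the values of $g/c$. The density of the weight is at most $|c/a|$, and the weight concentrates at $\tau$ as $t\to\tau$. Hence $\phi(t)\to g(\tau)/c(\tau)$.

If $a,c$ are smooth and $c>0$, a smooth integrating factor reduces the equation to $(t-\tau)\dot\psi+c_0\psi=g_1$ with a constant $c_0>0$. Its bounded solution $\int_0^1\sigma^{c_0-1}g_1(\tau+\sigma(t-\tau))\,d\sigma$ is $C^1$ when $g_1$ is. This proves (i).

For $m=0$, (6) follows from (7). Indeed, $|t|^{\alpha-1}\le C|\tau|^{\alpha-1}$ for $|t|\ge|\tau|/2$, and

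$$\int_{|t|\le|\tau|/2}|t|^{\alpha-1}|a|^{-1}dt\le C|\tau|^{\alpha-1}.$$

In general put $\beta=(1-\chi(t/r))m/a$. Then $\|\beta\|+\|L\beta\|\le C(\|m\|/r+\|\dot m\|)$ and

$$L(\phi-\beta\zeta)=g+\chi(t/r)m\dot\zeta-(L\beta)\zeta ,$$

so the previous case applies. □

Let $\rho$ be given by (3). Define

$$\lambda_{N+2}=\frac{\alpha-1}\rho,\qquad\lambda_{N+1}=\frac\alpha\rho,\qquad\lambda_n=\frac{1+\lambda_{n+1}}\rho\quad(0\le n\le N).$$

Equation (3) says that $\lambda_1=1$. The differences $d_n=\lambda_n-\lambda_{n+1}$ satisfy $\rho d_{N+1}=1$, $\rho d_N=1-\alpha+\alpha/\rho$, and $\rho d_n=d_{n+1}$ for $n<N$. Thus $0<d_0<\dots<d_{N+1}$, so that $(\lambda_n)$ is strictly decreasing and strictly concave. Consequently, for $1\le n\le N+1$,

$$\lambda_i+\lambda_j>1+\lambda_{n+1}\quad\text{if }\ 0\le i\le j\le n+1,\ \ i+j\le n+2,\ \ (i,j)\ne(1,n+1).\tag{8}$$

Note also that $1+\lambda_{N+2}>\alpha$.

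For $0<p\le h$ put $r=p^{1/\rho}$. Let $S(p,h)$ be the set of functions $x\in C^{N+1}(I)$, smooth outside a finite set and on $(-r,r)$, such that $y=x-\tilde x$ satisfies

$$\|y\|_n\le h^{\lambda_n}\quad(0\le n\le N+1),\qquad r\sup_{|t|<r}|D^{N+2}x|\le h^{\lambda_{N+1}},$$

$$|D^ny(0)|\ge p^{\lambda_n}\quad(1\le n\le N+1).$$

**LEMMA 2.2** *If (A.1)-(A.3) hold, then there exist $\delta,h_*>0$ and $\Lambda>1$ with the following property. For $h^{1+\delta}\le p\le h\le h_*$ and $x\in S(p,h)$, problem (5) has a unique solution, and $x^+\in S(p^\rho/\Lambda,\Lambda h^\rho)$.*

*Proof.* Constants $C$ depend only on the problem, and $o(1)$ refers to $h\to0$. We write $A\ll B$ for $A=o(1)B$. If $\delta$ is small, a monomial in $h$ and $p$ is $\ll$ any given monomial of smaller total degree. Only finitely many such comparisons are used.

*Step 1: the new singular point.* We have $\|a-\tilde a\|_1+\|b-\tilde b\|\le Ch^{\lambda_2}$, so Lemma 2.1 applies. Since $a(0)=\gamma\dot y(0)+O(h^{\lambda_0})$ and $\lambda_0=2/\rho>1$,

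$$p/C\le|\tau|\le Ch\ll r.\tag{9}$$

With $e=(y,\dot y)$, equation (5) becomes

$$a\dot y^+-by^+=R:=\theta(t,\tilde z)-\theta(t,z)-\theta_z(t,z)(\tilde z-z)=Q(t,z,\tilde z)[e,e],\qquad y^+(T_\pm)=0,\tag{10}$$

where $Q=\int_0^1(1-\sigma)\theta_{zz}(t,z-\sigma e)\,d\sigma$. This determines $y^+$ on each side of $\tau$, where it is of class $C^{N+1}$.

Near $\tau$ the functions $a,b,R$ are smooth, by (9). After $n$ differentiations of (10), the operator acting on $D^ny^+$ is

$$L_n=aD+(n\dot a-b).$$

For this operator $\tilde c(0)=n-s-1<0$ when $n\le N+1$. Induction on $n$ and Lemma 2.1(i) give $y^+\in C^{N+1}(I)$. By (5), $x^+$ is smooth wherever $x$ is, except at $\tau$.

*Step 2: upper bounds for $n\le N$.* We have

$$L_nD^ny^+=D^nR+O(\|y^+\|_{n-1}),\tag{11}$$

the last term being absent for $n=0$. The derivative $D^nR$ is a sum, with bounded coefficients, of products $D^iy\,D^jy$ with $i,j\le n+1$ and $i+j\le n+2$. Hence $\|R\|_n\le Ch^{1+\lambda_{n+1}}$, directly for $n=0$ and by (8) otherwise.

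For $n\ge1$, the values $D^ny^+(T_\pm)$ are $O(\|R\|_{n-1}+\|y^+\|_{n-1})$ by (11) for $n-1$. Thus (6) and induction give

$$\|y^+\|_n\le Ch^{1+\lambda_{n+1}}=Ch^{\rho\lambda_n},\qquad 0\le n\le N.\tag{12}$$

*Step 3: the derivative of order $N+1$.* Put

$$U=D^{N+1}x,\qquad \tilde U=D^{N+1}\tilde x,\qquad \phi=D^{N+1}y^+,\qquad m=\theta_{uz}(t,z)(z-z^+).$$

Differentiate (10) $N+1$ times and collect the terms containing $DU$ and $D\tilde U$. As a function of $(t,z,\tilde z)$, $R$ satisfies $R_u=\theta_{uz}(t,z)e$ and $R_{\tilde u}=\tilde a-a$. The derivatives of $a$ and $b$ contribute $\theta_{uz}(t,z)(z^+-\tilde z)DU$ to the left side. Therefore

$$L_{N+1}\phi=(\tilde a-a)D\tilde U+mDU+g_0.\tag{13}$$

The remainder $g_0$ consists of terms $O(\|y^+\|_N)$ and of bounded multiples of products $D^iy\,D^jy$ with $i,j\le N+1$ and $i+j\le N+3$. By (8) and (12), $\|g_0\|\le Ch^{1+\lambda_{N+2}}\ll p^\alpha$. Moreover,

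$$\|m\|\le Ch,\qquad\|\dot m\|\le C(h^{\lambda_2}+\|\phi\|).$$

Let $\hat U$ be the continuous function equal to $\tilde U$ outside $(-r,r)$ and affine on $[-r,r]$, and let $\zeta=U-\hat U$. By (A.3) and the definition of $S(p,h)$, $|D\hat U|\le Cr^{\alpha-1}$ and $[\zeta]_r\le Ch^{\lambda_{N+1}}$. Since $\lambda_2+\lambda_{N+1}>1+\lambda_{N+2}>\alpha$, we get

$$|mD\hat U|\le Chr^{\alpha-1}\ll p^\alpha,\qquad(\|m\|/r+\|\dot m\|)[\zeta]_r\ll p^\alpha+\|\phi\|.\tag{14}$$

It remains to treat the first term on the right of (13). By (A.3) there is a function $V(t)=V_\pm|t|^\alpha$ for $\pm t\ge0$, with $V_\pm\ne0$, such that $D\tilde U=\dot V+o(|t|^{\alpha-1})$ as $t\to0$. The function $\psi(t)=V(t-\tau)-V(t)$ satisfies

$$(t-\tau)\dot\psi-\alpha\psi=\tau\dot V,\qquad|\psi|\le C|\tau|(|t|+|\tau|)^{\alpha-1},\qquad|(t-\tau)\dot\psi|\le C|\tau||t|^{\alpha-1}.$$

On $(-r,r)$ we have $a=(t-\tau)(1+o(1))$, $(N+1)\dot a-b=-\alpha+o(1)$, and

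$$\tilde a-a=\tilde a(\tau)+O(rh^{\lambda_2})=\tau(1+o(1)).$$

Here $rh^{\lambda_2}\ll p$ because $d_1<1/\rho$. Estimating the two terms separately for $|t|\ge r$, we obtain on all of $I$

$$|L_{N+1}\psi-(\tilde a-a)D\tilde U|\le o(1)|\tau||t|^{\alpha-1}+Chr^{\alpha-1}.\tag{15}$$

Finally, $\psi(T_\pm)=O(h)$, and $\phi(T_\pm)=O(h)$ by (11) for $n=N$.

Apply (6) to $\phi-\psi$. By (9) and (13)-(15), $\|\phi-\psi\|\ll|\tau|^\alpha+\|\phi\|$. Since $\|\psi\|\le C|\tau|^\alpha$, it follows that $\|\phi-\psi\|\ll|\tau|^\alpha$. As $\psi(0)=V(-\tau)$,

$$p^\alpha/C\le|\phi(0)|\le\|\phi\|\le C|\tau|^\alpha\le Ch^\alpha .\tag{16}$$

Recall that $\alpha=\rho\lambda_{N+1}$. For $|t|<|\tau|/2$, equation (13) now gives

$$aD^{N+2}x^+=\tilde aD\tilde U+mDU+g_0+O(\|\phi\|)=O(|\tau|^\alpha),$$

and therefore

$$|\tau|\sup_{|t|<|\tau|/2}|D^{N+2}x^+|\le Ch^\alpha.\tag{17}$$

*Step 4: lower bounds for $1\le n\le N$.* Evaluate (11) at $t=0$. By (8),

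$$D^nR(0)=(\gamma+o(1))\,\dot y(0)D^{n+1}y(0)+o(p^{1+\lambda_{n+1}}).$$

By (12) and (16),

$$|a(0)D^{n+1}y^+(0)|+\|y^+\|_{n-1}\le C\big(h^{1+\rho\lambda_{n+1}}+h^{1+\lambda_n}\big)\ll p^{1+\lambda_{n+1}}.$$

Hence $|D^ny^+(0)|\ge p^{1+\lambda_{n+1}}/C=p^{\rho\lambda_n}/C$.

For large $\Lambda$, the new radius $r^+=\Lambda^{-1/\rho}p$ is at most $|\tau|/2$ by (9). Since $\lambda_0,\dots,\lambda_{N+1}>0$, a large $\Lambda$ also absorbs the constants in (12), (16), (17) and Step 4. □

We now describe the starting points. Let $\mathcal B_\varepsilon$ be the set of $x\in C^\infty(I)$ such that

$$\|x-\tilde x\|_n<M\varepsilon^{\lambda_n}\quad(0\le n\le N+1),\qquad\|D^{N+2}x\|<M\varepsilon^{\lambda_{N+2}}.$$

Let $P$ be the Taylor polynomial of $\tilde x$ at 0 of degree $N+1$. We fix $M\ge1$ so large that, for all small $\varepsilon$ and all $\beta\in[-1,1]^{N+1}$, the set $\mathcal B_\varepsilon$ contains

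$$x=\tilde x-\chi(t/\varepsilon^{1/\rho})(\tilde x-P)+\sum_{n=1}^{N+1}\beta_n\varepsilon^{\lambda_n}\frac{t^n}{n!}\chi(t/\varepsilon^{d_n}).\tag{18}$$

This is possible. Indeed, $|D^j(\tilde x-P)|\le C|t|^{s+1-j}$ for $j\le N+2$, and concavity gives $(s+1-j)/\rho\ge\lambda_j$ and $\lambda_n+(n-j)d_n\ge\lambda_j$.

Removing $N+1$ thin slabs from $\mathcal B_\varepsilon$, we obtain the open set

$$\mathcal U_\varepsilon=\big\{x\in\mathcal B_\varepsilon\ :\ |D^n(x-\tilde x)(0)|>(\varepsilon/|\log\varepsilon|)^{\lambda_n},\ \ 1\le n\le N+1\big\}.$$

For the functions (18), $D^n(x-\tilde x)(0)=\beta_n\varepsilon^{\lambda_n}$. Thus the measure of the excluded $\beta$ tends to zero with $\varepsilon$.

**THEOREM 2.3** *If (A.1)-(A.3) hold, $\varepsilon$ is sufficiently small and $x_0\in\mathcal U_\varepsilon$, then (5) generates a unique sequence $\{x_k\}$, and*

$$\varepsilon^{2\rho^k}\le|u_k(0)-\tilde u(0)|\le\|x_k-\tilde x\|_1\le\varepsilon^{\rho^k/2}.$$

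*Proof.* We have $x_0\in S(p_0,h_0)$ with $p_0=\varepsilon/|\log\varepsilon|$ and $h_0=M^{1/\lambda_{N+1}}\varepsilon$. Put $p_{k+1}=p_k^\rho/\Lambda$, $h_{k+1}=\Lambda h_k^\rho$ and $\Lambda_1=\Lambda^{1/(\rho-1)}$. Then

$$p_k/\Lambda_1=(p_0/\Lambda_1)^{\rho^k},\qquad\Lambda_1h_k=(\Lambda_1h_0)^{\rho^k}.$$

For small $\varepsilon$, $(\Lambda_1h_0)^{1+\delta}\le p_0/\Lambda_1$, and hence $h_k^{1+\delta}\le p_k\le h_k\le h_*$ for all $k$. Lemma 2.2 gives $x_k\in S(p_k,h_k)$, which implies the assertion. □

**REMARK 2.4** For $\alpha=0$, equation (3) gives the classical orders of the secant method, Muller's method and their higher analogues (Traub (1964)). The exclusion of thin sets of starting points resembles the theory of Newton's method at singular roots (Griewank (1980)), where the convergence is only linear.

## 3 OPTIMAL CONTROL PROBLEM

Let us consider the following problem in $W^{1,\infty}(I)\times L^\infty(I)$:

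$$\text{(O)}\qquad\min\int_If^0(t,x,u)\,dt\quad\text{subject to}\quad\dot x=u,\quad x(T_\pm)=\xi_\pm,\quad\theta(t,x,u)\le0 .$$

Put $H=f^0+\kappa\theta$. The stationarity conditions are $q=H_u$, $\dot q=H_x$, and the multipliers of the boundary conditions are determined by $q(T_\pm)$. For $w=(x,u,q,\kappa)$ we use $X=(W^{1,\infty}\times L^\infty)^2$ and $\hat X=(W^{1,2}\times L^2)^2$.

Elimination of $q$ at $\tilde z$ gives

$$\tilde a\dot\kappa+\tilde c\kappa=\tilde g,\qquad\tilde c=D\tilde a+\tilde b,\qquad\tilde g=f^0_x(t,\tilde z)-Df^0_u(t,\tilde z).\tag{19}$$

Since $\tilde c(0)=s+2>0$, this equation has exactly one bounded solution $\tilde\kappa$. In addition to (A.1)-(A.3), we assume:

**(A.4)** The function $f^0$ is smooth, and $\tilde\kappa>0$ on $I$.

**(A.5)** There exists $\bar\gamma>0$ such that

$$\int_IH_{zz}(t,\tilde z,\tilde\kappa)[(y,\dot y),(y,\dot y)]\,dt\ge\bar\gamma\int_I\dot y^2dt\quad\text{for all }y\in W_0^{1,2}(I).$$

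By (A.3), $\tilde g/\tilde c$ is Hölder continuous with exponent $\alpha$, and it is Lipschitz if $N\ge2$. Hence (7) and (19) give

$$|D\tilde\kappa|\le C|t|^{\alpha-1},\qquad\text{and}\quad|D\tilde\kappa|\le C\ \text{ if }N\ge2.\tag{20}$$

**LEMMA 3.1** *Let $x$ be sufficiently close to $\tilde x$ in $C^2(I)$.*

*(i) If $g\in L^\infty$ is $C^1$ near $\tau$, then $a\dot y-by=g$ has a Lipschitz solution with any prescribed values $y(T_\pm)$.*

*(ii) If a function $\kappa\in C(I)$ and a nonnegative functional $\kappa'\in(L^\infty)^*$ agree on $\{a\dot y-by: y\in W_0^{1,\infty}\}$, then $\kappa'=\kappa$.*

*Proof.* For (i), integrate from both ends, and apply Lemma 2.1(i) to the equation and to its derivative near $\tau$.

By (i), $\kappa'-\kappa$ annihilates the constants and all bounded functions vanishing near $\tau$. Truncating a function $g\ge0$ near $\tau$ and using $\kappa'\ge0$, we get $\langle\kappa',g\rangle\ge\int\kappa g$. Thus $\kappa'-\kappa$ is nonnegative and vanishes on 1, so it is zero. □

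**REMARK 3.2** By Lemma 3.1 the multipliers of (O) are unique. Part (i) gives Robinson's constraint qualification (take $g=-1$) and the controllability condition (II.4) (take $g=0$). Condition (A.5) implies local optimality, (II.5) and (II.6). Hence (O) satisfies all assumptions of Malanowski (1996), except that (II.3) fails at $t=0$.

This remains true if time is added as a state to make the problem autonomous. Then (II.4) follows by taking for $g$ a multiple of $\theta_t(t,\tilde z)$. If the new state is initialized exactly, the other iterates do not change.

At $(z,\kappa)$, a step of (LNM) consists in finding a Kuhn-Tucker point of the following problem for $\Delta=z^+-z$:

$$\text{(QO)}\qquad\min\int_I\Big(f^0_z(t,z)\Delta+\tfrac12H_{zz}(t,z,\kappa)[\Delta,\Delta]\Big)dt$$

$$\text{subject to}\quad\dot x^+=u^+,\quad x^+(T_\pm)=\xi_\pm,\quad\theta(t,z)+\theta_z(t,z)\Delta\le0 .$$

The current value of $q$ does not enter (QO). With $(F_1,F_2)=f^0_z+f^0_{zz}\Delta$ and $m=-\theta_{uz}\Delta$, the stationarity conditions are

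$$q^+=F_2-m\kappa+a\kappa^+,\qquad\dot q^+=F_1+\kappa\theta_{xz}\Delta-b\kappa^+.\tag{21}$$

We are going to show that they have a solution with $\kappa^+>0$ when $x^+$ is given by (5). Put $j=0$ if $N=1$, and $j=1$ if $N\ge2$.

**LEMMA 3.3** *Assume (A.1)-(A.4). After decreasing $\delta$ and $h_*$, there is a constant $C_*$ with the following property. Let $x$ be as in Lemma 2.2. Let $\kappa\in C^j(I)$ be smooth outside a finite set and on $(-r,r)$, with $[D^i\kappa]_r\le h^{-\delta}$ for $i\le j$. Then (21) has a solution with $\kappa^+\in C^j(I)$, smooth outside a finite set and on $(-r^+,r^+)$, such that*

$$\|\kappa^+-\tilde\kappa\|+\|q^+-\tilde q\|_1\le h^\delta,\qquad[D^i\kappa^+]_{r^+}\le C_*\quad(i\le j).$$

*Proof.* Elimination of $q^+$ gives

$$L\kappa^+:=a\dot\kappa^++(\dot a+b)\kappa^+=m\dot\kappa+g,\qquad g=F_1-\dot F_2+(\dot m+\theta_{xz}\Delta)\kappa .\tag{22}$$

Near $\tau$ the coefficients are smooth and the right side is $C^j$, so Lemma 2.1(i) gives a local $C^j$ solution. Away from $\tau$, system (21) is a regular linear equation for $q^+$. Hence the solution extends to $I$ with the stated regularity.

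By Lemma 2.2, $\|m\|\le Ch$, $\|\dot m\|\le Ch^{\lambda_2}$ and $\|g-\tilde g\|\le Ch^{\lambda_2-\delta}$. Therefore

$$L(\kappa^+-\tilde\kappa)=m\dot\kappa+(\tilde a-a)D\tilde\kappa+O(h^{\lambda_2-\delta}).$$

From (6), (9) and (20),

$$\|\kappa^+-\tilde\kappa\|\le C\big(hp^{\alpha-1}+(h/r+h^{\lambda_2})h^{-\delta}\big)\ll h^\delta$$

for small $\delta$. The estimate for $q^+$ follows from (21). On $(-r^+,r^+)$, equation (22) gives $r^+|\dot\kappa^+|\le C|a\dot\kappa^+|\le C$.

If $N\ge2$, then $\|\ddot m\|\le Ch^{\lambda_3}$ with $\lambda_3>0$, and hence $\|\dot g\|\le C$. Differentiation of (22) yields

$$a\ddot\kappa^++(2\dot a+b)\dot\kappa^+=m\ddot\kappa+O(1).$$

Now (6) gives $\|\dot\kappa^+\|\le C$, and the equation gives $r^+|\ddot\kappa^+|\le C$ on $(-r^+,r^+)$. □

**THEOREM 3.4** *If (A.1)-(A.5) hold, then there exists $\eta_0>0$ with the following property. Let $\kappa_0$ be smooth with $\|\kappa_0-\tilde\kappa\|<\eta_0$. Let $\varepsilon$ be sufficiently small, depending on a bound for $\|\kappa_0\|_2$, and let $x_0\in\mathcal U_\varepsilon$. Then, for (LNM) started from $(x_0,\dot x_0,\kappa_0)$, every subproblem has exactly one Kuhn-Tucker point, and $\{w_k\}$ converges to $\tilde w$ with exact order $\rho(s)$.*

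*Proof.* Take $x_k,p_k,h_k$ from the proof of Theorem 2.3. For small $\varepsilon$, $\kappa_0$ satisfies the hypothesis of Lemma 3.3, and $C_*\le h_k^{-\delta}$ for all $k$. The lemma then defines $q_k,\kappa_k$ inductively, with $\kappa_k>0$ and $\|\kappa_k-\tilde\kappa\|<\eta_0$ for $k\ge1$. So $w_{k+1}$ is a Kuhn-Tucker point of (QO) at $w_k$.

For small $\eta_0$ and $\varepsilon$, this subproblem is strictly convex by (A.5). Its solution is therefore unique, and its multipliers are unique by Lemma 3.1(ii).

The upper bound in (2) follows from $\|w_{k+1}-\tilde w\|_X\le Ch_k^\delta$. Since $|\dot y_k(0)|\ge p_k$ and $\|\ddot y_k\|\le1$, we have $\|u_k-\tilde u\|_{L^2}\ge\frac12p_k^{3/2}$, which gives the lower bound. □

The admissible pairs $(x_0,\kappa_0)$ include an open subset of $C^\infty\times C^\infty$ which accumulates at $(\tilde x,\tilde\kappa)$ in $C^2\times C$. If $s>2$, then by (20) we may mollify $\tilde\kappa$ and obtain starting points arbitrarily close to $\tilde w$ with a common Lipschitz bound, as required in (1).

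Next we show that the problems covered by Theorem 3.4 form an open set. The proof uses the classical description of an implicit equation by a vector field on the surface $\theta=0$. In the terminology of Davydov (1985), the phase point is a **folded node**.

**PROPOSITION 3.5** *Let (A.1)-(A.5) hold. Then they also hold for all data $(f^0,\theta,\xi_\pm)$ sufficiently close in the $C^\infty$ topology, after a shift of time and multiplication of $\theta$ by a positive constant. The solution and the number $s$ are close to the original ones.*

*Proof.* Near the phase point, $\theta=0$ is equivalent to $x=\Xi(t,u)$. The differential equation in (4) becomes

$$A(t,u)\dot u=B(t,u),\qquad A=\theta_u,\quad B=-\theta_t-u\theta_x,$$

where the derivatives are evaluated at $x=\Xi(t,u)$. At a common zero of $A$ and $B$ we have $\Xi_u=0$ and $\Xi_t=u$. Thus the Jacobian of $(A,B)$ has trace $-\theta_x$ there.

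For the original data, $(0,\tilde u(0))$ is such a zero. Since $(A,B)=\tilde a\cdot(1,D\tilde u)$ along the solution, $(1,D\tilde u(0))$ is an eigenvector with eigenvalue 1. The other eigenvalue is $s$. Hence the zero and the two simple eigenvalues persist. We normalize the perturbed problem so that the zero lies at $t=0$ and the smaller eigenvalue is 1, and we again call the larger one $s=N+\alpha$.

There is a unique polynomial $\Pi$ of degree at most $N$ whose graph passes through the zero in the direction of the first eigenvector and which satisfies $B(t,\Pi)-A(t,\Pi)\dot\Pi=O(t^{N+1})$. Indeed, its $n$-th coefficient, $2\le n\le N$, enters the term $t^n$ with the factor $s-n\ne0$. The polynomial depends continuously on the data. For the original data it is the Taylor polynomial of $\tilde u$.

The substitution $u=\Pi+t^N\omega$ gives

$$t\dot\omega=\alpha\omega+O(|t|+\omega^2),\tag{23}$$

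with a smooth right side and a remainder uniform in the data. For the original solution, $\omega\to0$ as $t\to0$. Fix a small $\omega_0>0$, and then a sufficiently small $t_1>0$ such that $|\omega(\pm t_1)|<\omega_0$.

For the perturbed data, integrate the regular equation from $T_\pm$ to $\pm t_1$. The last inequality is preserved. Continue towards 0 by (23). By comparison, $|\omega(t)|\le\omega_0|t/t_1|^{2\alpha/3}$, so

$$\big|D(|t|^{-\alpha}\omega)\big|\le C\big(|t|^{-\alpha}+|t|^{\alpha/3-1}\big).$$

Therefore the limits $\omega_\pm$ of $|t|^{-\alpha}\omega$ at $0\pm$ exist and depend continuously on the data.

By induction, (23) gives $(tD)^i\omega=\alpha^i\omega+O(|t|+\omega^2)$. Thus

$$D^i(u-\Pi)=D^i(\omega_\pm t^N|t|^\alpha)+o(|t|^{s-i})\quad\text{as }t\to0\pm,\qquad i\le N+1,$$

uniformly in the data. It follows that the perturbed solution is $C^{N+1}$-close to $\tilde x$ and satisfies (A.1) and (A.2). Condition (A.3) is equivalent to the open condition $\omega_\pm\ne0$.

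Finally, return to the original time, in which the perturbed phase point is $\tau$. As the perturbation tends to zero, $|\tilde a-a|\le C|\tau|+o(1)|t|$. Subtracting the two equations (19) and using (20), we get

$$|L(\kappa-\tilde\kappa)|\le o(1)+C|\tau||t|^{\alpha-1}.$$

By (6), $\|\kappa-\tilde\kappa\|\to0$. Hence (A.4) and (A.5) persist. □

## 4 CONVEX EXAMPLES WITH CONTROL-STATE AND PURE STATE CONSTRAINTS

For a non-integer $s>1$ put $T_\pm=\pm s/(s-1)$, and consider

$$(\mathrm O_s)\qquad\min\int_I\big(\tfrac12u^2+sx\big)dt$$

$$\text{subject to}\quad\dot x=u,\qquad x(T_\pm)=\frac{3s-1}{2(s^2-1)},\qquad\theta:=\tfrac12u^2+tu-(s+1)x\le0 .$$

**THEOREM 4.1** *The convex problem $(\mathrm O_s)$ satisfies (A.1)-(A.5). Hence (LNM) has exact order $\rho(s)$ for the starting points of Theorem 3.4.*

*Proof.* Define $\tilde u$ and $\tilde x$ by

$$t=\operatorname{sgn}(\tilde u)|\tilde u|^{1/s}+\frac{\tilde u}{s-1},\qquad\tilde x=\frac{t\tilde u+\frac12\tilde u^2}{s+1}.$$

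Then $\tilde u(T_\pm)=\pm1$, $0\le D\tilde u<s-1$, and $(t+\tilde u)D\tilde u=s\tilde u$. The last identity gives $D\tilde x=\tilde u$, so (4) holds.

We have $\tilde a=t+\tilde u$, $D\tilde u(0)=0$, $\tilde b=s+1$ and $\gamma=1$, which gives (A.2). By the implicit function theorem, $\tilde u=\operatorname{sgn}(t)|t|^s\Psi(|t|^{s-1})$ near 0, with $\Psi$ analytic and $\Psi(0)=1$. This gives (A.3).

In (19), $\tilde c>0$ and $\tilde g=s-D\tilde u>0$ on all of $I$, so $\tilde\kappa>0$ by (7). Finally $H_{zz}=\operatorname{diag}(0,1+\tilde\kappa)$, which gives (A.5). □

The numbers $\rho(s)$ fill the interval $(1,2)$, except for the sequence $1.618\ldots,\ 1.839\ldots,\ \dots$ corresponding to integer $s$. In particular, no order greater than 1 is valid for the whole class. For $s<13/9$ we have $\rho(s)<4/3$, and both estimates (1) fail.

In $(\mathrm O_s)$ the constraint itself is irregular at $t=0$. We now show that the same effect arises from the interaction of two regular constraints. Let us add a state $\sigma$, with free endpoints, and a control $v$:

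$$(\mathrm O'_s)\qquad\min\int_I\big(\tfrac12(u^2+v^2+\sigma^2)+sx-K\sigma\big)dt-K\sigma(T_-)-K\sigma(T_+)$$

$$\text{subject to}\quad\dot x=u,\qquad\dot\sigma=v,\qquad\theta(t,x,u)+v\le0,\qquad\sigma\le0,$$

with $\theta$ and $x(T_\pm)$ as in $(\mathrm O_s)$.

**THEOREM 4.2** *Let $s>2$ be non-integer and let $K$ be sufficiently large. Then the convex problem $(\mathrm O'_s)$ has the solution $(\tilde x,\tilde u)$, $\sigma=v=0$, and the following holds.*

*(i) Each of the two inequality constraints satisfies (II.3) by itself. Their gradients are positively linearly independent for all $t$, and linearly independent for $t\ne0$.*

*(ii) Conditions (II.1), (II.2), (II.4)-(II.6) and strict complementarity hold. The multipliers, in the form used in Malanowski (1996), are unique and Lipschitz.*

*(iii) For the starting points of Theorem 3.4 and any $\sigma_0,v_0$, (LNM) has exact order $\rho(s)$. If $s<2+5/27$, this order is smaller than $5/3$.*

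*Proof.* The gradients in (II.3) are $(\tilde a,1)$ and $(0,1)$, which gives (i).

The problem is linear-quadratic in $(\sigma,v)$. Both in $(\mathrm O'_s)$ and in its subproblems, stationarity with respect to $(x,u)$ is the same as for $(\mathrm O_s)$. Stationarity with respect to $(\sigma,v)$ at $\sigma=v=0$ determines the measure multiplier of the state constraint:

$$\nu=(K+\dot\kappa)\,dt+(K+\kappa(T_-))\,\delta_{T_-}+(K-\kappa(T_+))\,\delta_{T_+}.$$

Here $\delta_{T_\pm}$ are Dirac measures. Since $N\ge2$, Lemma 3.3 and (20) bound $\kappa_k$ for $k\ge1$, and $\tilde\kappa$, in $W^{1,\infty}$ by a constant depending only on $s$. If $K$ exceeds this constant, the density and the atoms of $\nu$ are positive.

Thus the Kuhn-Tucker points for $(\mathrm O_s)$ and its subproblems extend, with $\sigma=v=0$, to those for $(\mathrm O'_s)$ and its subproblems. They are unique by strict convexity and Lemma 3.1(ii).

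In Malanowski (1996), $\nu$ is represented by its total mass, here the constant $K(2+T_+-T_-)$, and by the function

$$\dot\mu(t)=\nu((t,T_+])=K(1+T_+-t)-\kappa(t).$$

This function is Lipschitz and has the same error as $\kappa$. Controllability follows from Lemma 3.1(i) with $v=0$. The second variation is $\int_I((1+\tilde\kappa)\dot y^2+v^2+\sigma^2)\,dt$. This proves (ii).

The exact order in (iii) now follows from Theorem 3.4. The root of (3) increases with $\alpha$, and for $N=2$ it equals $5/3$ when $\alpha=5/27$. □

**REMARK 4.3** Omit $\sigma$, add $\frac12v^2-Kv$ to the integrand of $(\mathrm O_s)$, and impose $\theta+v\le0$ and $v\le0$. The new multiplier is $K-\kappa$, so only a bound on $\|\kappa_k\|$ is needed, and the same proof gives exact order $\rho(s)$ for every non-integer $s>1$. Hence replacing (II.3) by pointwise positive linear independence, even together with uniqueness of the multipliers, does not guarantee any fixed order greater than 1.
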